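\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mf}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}
\title{An Elementary Proof of the Max-Weight Stability Theorem for a Quantum Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a quantum switch whose link-level entanglements last for one time-slot. Vasantam and Towsley showed that, for arrival rates in the capacity region, the queues under Max-Weight scheduling converge in distribution to a limit with finite mean. We give a short proof that invokes no theorem about Markov chains. A one-slot inequality for two copies of the switch exhibits the limit as an absolutely convergent series. We assume a fixed tie-breaking rule and arrival vectors that are i.i.d.\ over time, have finite second moments, and equal zero with positive probability. The last assumption follows from the irreducibility condition used in the original proof, and we show by an example that it cannot be removed.
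\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

A quantum switch turns Bell-pairs that it shares with individual users into entangled states shared by groups of users. The Bell-pairs appear at random and decohere quickly, and several groups may need the same pair. The switch must therefore choose in every time-slot which of its waiting requests to serve.

Vasantam and Towsley \cite{VT} studied this choice when Bell-pairs last for one slot. Their main result \cite[Theorem~2]{VT} is that the Max-Weight policy stabilizes the switch throughout the capacity region, provided the arrivals have finite second moments. Stability means that, from every initial state, the queue sizes converge in distribution to a limit with finite mean. In this paper we ask how little is needed to prove this. We find that the limit can be constructed directly, without studying the recurrence of the queue process.

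\textit{Related work:}
Max-Weight scheduling and its analysis by a quadratic Lyapunov function are due to Tassiulas and Ephremides \cite{TE}; see also \cite{Tass,McK}. The same method is used for quantum switches in \cite{VT,PVTT,PVT}. The shortest route to stability that we know is the textbook one \cite{SY,Hajek}. After computing the quadratic drift, one examines the communicating classes and the period of the chain. One then applies three general results: Foster's criterion for positive recurrence, the convergence theorem for aperiodic positive recurrent chains, and a moment bound for the stationary distribution. Summing the drift over time avoids these results \cite{Neely}, but it bounds only time averages and does not give convergence in distribution.

The closest arguments to ours come from general Markov chain theory. Hairer and Mattingly \cite{HM} prove Harris' theorem under a geometric drift condition, using the distance $I_{\{x\ne y\}}(2+\beta V(x)+\beta V(y))$. For diffusions, Eberle, Guillin and Zimmer \cite{EGZ} combine such Lyapunov terms with a concave function of the distance between two copies. Under a weaker drift condition, Ca\~nizo and Mischler \cite[Lemma~4.3 and Theorem~4.4]{CM} construct the limit by summing the distances between successive laws. They use a multi-step coupling condition and cut time into blocks of varying length. We borrow the form of our Lyapunov function and the idea of summing increments from these papers. Composing random maps in reverse order is a classical device \cite{Loynes,Letac,DF}. Draining two copies of a network during slots without arrivals is also known; see \cite{WZY} for a recent use.

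\textit{Our Contributions:}
\begin{itemize}
\item We prove the stability theorem in the setting of \cite{VT}: a fixed tie-breaking rule, and i.i.d.\ arrival vectors with finite second moments that vanish with positive probability (see Remark~\ref{rem:hyp}). We keep the classical quadratic drift. The analysis of classes and period, and all three general results above, are replaced by one bounded term in the Lyapunov function and a telescoping sum. That term makes the drift negative in a single slot at every pair of distinct states, so no exceptional sets, return times or blocks of slots are needed.
\item We give a switch and a tie-breaking rule for which the theorem fails when every slot has an arrival, although its other hypotheses hold.
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:prelim} describe the model and the policy. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} concludes.

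\section{System Model}
\label{sec:model}

The switch has $K$ links and serves $M$ types of requests, each with its own queue of unlimited size. A request of type $i$ needs one Bell-pair from each link in a nonempty set $\mathcal{L}_i$. Three random vectors describe slot $n$.
\begin{itemize}
\item $\mf{T}(n)\in\{0,1\}^K$ marks the links that hold a Bell-pair. Its entries are independent, with $\PP(T_j(n)=1)=p_j$. Unused pairs are lost when the slot ends.
\item $\mf{Z}(n)\in\{0,1\}^M$ marks the types whose swapping operation would succeed if attempted, with $\PP(Z_i(n)=1)=q_i$.
\item $\mf{A}(n)\in\mathbb{Z}_+^M$ counts the new requests and has mean $\bm{\lambda}$. Its entries may be dependent.
\end{itemize}
These vectors are independent of one another and i.i.d.\ over slots. We omit $n$ when referring to a generic slot.

\section{Notation and Preliminary Results}
\label{sec:prelim}

We write $|\x|=\sum_i|x_i|$ and $\|\x\|^2=\x\cdot\x$. Inequalities between vectors hold entry by entry, and $I_{\{\cdot\}}$ is an indicator. The vector of queue sizes at the start of slot $n$ is $\mf{Q}(n)$. The definitions below follow \cite{VT}.

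\begin{defn}[Matching]
A matching is a vector $\bm{\pi}\in\{0,1\}^M$ such that the sets $\mathcal{L}_i$ with $\pi_i=1$ are pairwise disjoint.
\end{defn}

Let $\mathcal{M}$ be the set of all matchings, or the set of maximal ones; our arguments apply to both. When the link state is $\mf{a}\in\{0,1\}^K$, the matching $\bm{\pi}$ serves a waiting request of type $i$ with probability
\[
r_i(\mf{a},\bm{\pi})=q_i\,\pi_i\prod_{j\in\mathcal{L}_i}a_j .
\]

\begin{defn}[Max-Weight scheduling]
\label{def:mw}
In slot $n$ the switch uses a matching
\[
\mf{W}(n)\in\arg\max_{\bm{\pi}\in\mathcal{M}}\ \mf{r}(\mf{T}(n),\bm{\pi})\cdot\mf{Q}(n).
\]
Ties are broken by any fixed rule that depends on $\mf{Q}(n)$, $\mf{T}(n)$ and, possibly, an independent random seed drawn afresh in each slot.
\end{defn}

The queues evolve by
\begin{equation}
\label{eq:dyn}
\mf{Q}(n+1)=\mf{Q}(n)-\mf{D}(n)+\mf{A}(n),\qquad
D_i(n)=Z_i(n)\,W_i(n)\,I_{\{Q_i(n)>0\}}\prod_{j\in\mathcal{L}_i}T_j(n).
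\end{equation}

\begin{defn}[Capacity region]
The set $\Lambda$ consists of the rate vectors $\bm{\lambda}$ such that
\begin{equation}
\label{eq:cap}
\bm{\lambda}\le\sum_{\mf{a}}\PP(\mf{T}=\mf{a})\sum_{\bm{\pi}\in\mathcal{M}}b_{\mf{a},\bm{\pi}}\,\mf{r}(\mf{a},\bm{\pi})
\end{equation}
for some weights $b_{\mf{a},\bm{\pi}}>0$ with $\sum_{\bm{\pi}}b_{\mf{a},\bm{\pi}}<1$ for every $\mf{a}$.
\end{defn}

We regard one slot as a random map on $\mathbb{Z}_+^M$. Let $\mf{D}_{\x}$ be the departure vector that the slot would produce if it began with queue sizes $\x$, and put
\[
F(\x)=\x-\mf{D}_{\x}+\mf{A}.
\]
The same $\mf{T}$, $\mf{Z}$, $\mf{A}$ and seed are used for all $\x$. Note that $\mf{D}_{\x}\in\{0,1\}^M$ is independent of $\mf{A}$. Equation \eqref{eq:dyn} now reads $\mf{Q}(n+1)=F_n(\mf{Q}(n))$, where $F_0,F_1,\dots$ are independent copies of $F$.

\section{Main Results}
\label{sec:results}

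\begin{defn}[Stability]
The switch is stable if, from every initial state, $\mf{Q}(n)$ converges in distribution to a random vector $\mf{Q}(\infty)$ with $\E|\mf{Q}(\infty)|<\infty$.
\end{defn}

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, suppose that $\bm{\lambda}\in\Lambda$, that $\E[A_i^2]<\infty$ for all $i$, and that $\alpha=\PP(\mf{A}=\mf{0})>0$. Then the Max-Weight policy of Definition~\ref{def:mw} stabilizes the switch. Moreover, $\E[\mf{Q}(n)]\to\E[\mf{Q}(\infty)]$.
\end{theorem}
\begin{proof}
See Section~\ref{proof:main}.
\end{proof}

The stability assertion is \cite[Theorem~2]{VT}. Convergence of the means comes with our proof at no extra cost; it is usually deduced from the $f$-norm ergodic theorem \cite[Chapter~14]{MT}. The necessary condition for stability \cite[Theorem~1]{VT} is a separate statement, which we neither use nor reprove.

\begin{remark}
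\label{rem:hyp}
Our hypotheses spell out the setting of \cite{VT} in two respects.

First, the arrivals are called stationary there, but $\{\mf{Q}(n)\}$ is treated as a Markov chain and $\E[\mf{A}(n)\mid\mf{Q}(n),\mf{T}(n)]$ is replaced by $\bm{\lambda}$. We read this in the usual way, as i.i.d.\ slots and a fixed tie-breaking rule.

Second, the proofs in \cite{VT} use the condition that the chain is irreducible and reaches the empty state from every state. Since $\mf{Q}(n+1)\ge\mf{A}(n)$, this condition implies $\alpha>0$. If the types have independent arrivals, then $\alpha>0$ is automatic: \eqref{eq:cap} gives $\lambda_i<1$, so $\alpha\ge\prod_i(1-\lambda_i)>0$.
\end{remark}

In \cite{VT}, irreducibility is inferred from properties of the policy alone. With dependent arrivals it has to be treated as a hypothesis, as the next result shows.

\begin{theorem}
\label{thm:example}
There are a switch, bounded i.i.d.\ arrival vectors with $\bm{\lambda}\in\Lambda$ and $\PP(\mf{A}=\mf{0})=0$, and a fixed tie-breaking rule, such that the Max-Weight queues started from $\mf{0}$ do not converge in distribution.
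\end{theorem}
\begin{proof}
See Section~\ref{proof:example}.
\end{proof}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:main}

Let $\mu_i=q_i\prod_{j\in\mathcal{L}_i}p_j$. A type with $\mu_i=0$ almost surely has zero weight, no departures and, by \eqref{eq:cap}, no arrivals. Its queue is constant, so we delete its coordinate from all vectors. We may thus assume that every $\mu_i$ is positive.

The first lemma is the standard Max-Weight estimate. It is the only property of the policy that we need.

\begin{lemma}
\label{lem:mw}
There is $\epsilon\in(0,1)$ such that $\E[\mf{D}_{\x}\cdot\x]\ge\bm{\lambda}\cdot\x+\epsilon|\x|$ for all $\x\in\mathbb{Z}_+^M$.
\end{lemma}
\begin{proof}
Empty queues contribute nothing to $\mf{D}_{\x}\cdot\x$, so averaging over $\mf{Z}$ gives
\[
h(\x):=\E[\mf{D}_{\x}\cdot\x]=\E\Big[\max_{\bm{\pi}\in\mathcal{M}}\mf{r}(\mf{T},\bm{\pi})\cdot\x\Big].
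\]
By \eqref{eq:cap}, $\bm{\lambda}\cdot\x\le(1-\delta)h(\x)$, where $\delta=\min_{\mf{a}}(1-\sum_{\bm{\pi}}b_{\mf{a},\bm{\pi}})\in(0,1)$. Comparison with a fixed matching that has $\pi_i=1$ gives $h(\x)\ge\mu_ix_i$ for each $i$, and hence $h(\x)\ge(\min_i\mu_i)|\x|/M$. Take $\epsilon=\delta\min_i\mu_i/M$.
\end{proof}

We now compare two copies of the switch driven by the same randomness. Put
\[
B=\E\|\mf{A}\|^2+M,\qquad \gamma=\alpha\epsilon/2\in(0,1),\qquad C=2B\gamma^{-2B/\epsilon},
\]
and define the nonnegative function
\[
\Phi(\x,\y)=I_{\{\x\ne\y\}}\Big(\|\x\|^2+\|\y\|^2+C\big(1-\gamma^{|\x|+|\y|}\big)\Big).
\]
The squares supply negative drift when the queues are long, and the last term supplies it when they are short.

\begin{lemma}
\label{lem:pair}
For all $\x,\y\in\mathbb{Z}_+^M$,
\[
\E\,\Phi(F(\x),F(\y))\le\Phi(\x,\y)-\epsilon|\x-\y| .
\]
\end{lemma}
\begin{proof}
Both sides vanish if $\x=\y$. Otherwise we may assume by symmetry that $\x\neq\mf{0}$. Let $s=|\x|+|\y|$ and $s'=|F(\x)|+|F(\y)|$.

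Expanding the square and using Lemma~\ref{lem:mw}, we get
\begin{equation}
\label{eq:quad}
\E\|F(\x)\|^2=\|\x\|^2+2\big(\bm{\lambda}\cdot\x-\E[\mf{D}_{\x}\cdot\x]\big)+\E\|\mf{A}-\mf{D}_{\x}\|^2\le\|\x\|^2-2\epsilon|\x|+B,
\end{equation}
and likewise for $\y$.

Since $\mf{D}_{\x}\cdot\x\le|\x|\,I_{\{\mf{D}_{\x}\ne\mf{0}\}}$, Lemma~\ref{lem:mw} also gives $\PP(\mf{D}_{\x}\ne\mf{0})\ge\epsilon$. So with probability at least $\alpha\epsilon$ we have both $\mf{D}_{\x}\neq\mf{0}$ and $\mf{A}=\mf{0}$, and then $s'\le s-1$. Therefore
\begin{equation}
\label{eq:exp}
\E[\gamma^{s'}]\ge\alpha\epsilon\,\gamma^{s-1}=2\gamma^s .
\end{equation}

Bounding the indicator in $\Phi(F(\x),F(\y))$ by $1$ and applying \eqref{eq:quad} and \eqref{eq:exp}, we obtain
\[
\E\,\Phi(F(\x),F(\y))\le\Phi(\x,\y)-\epsilon s+\big(2B-\epsilon s-C\gamma^s\big).
\]
The last bracket is at most zero: either $\epsilon s\ge2B$, or $s<2B/\epsilon$ and $C\gamma^s\ge2B$. Finally, $s\ge|\x-\y|$.
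\end{proof}

To prove the theorem, compose the maps in the two opposite orders,
\[
H_n=F_{n-1}\circ\cdots\circ F_0,\qquad G_n=F_0\circ\cdots\circ F_{n-1},
\]
with $H_0=G_0$ the identity. If $\mf{Q}(0)=\x$, then $\mf{Q}(n)=H_n(\x)$. Since $F_n$ is independent of $H_n$, we may apply Lemma~\ref{lem:pair} to the pair $(H_n(\x),H_n(\y))$. The resulting inequalities telescope over $n$, and $\Phi\ge0$, so
\begin{equation}
\label{eq:sum}
\sum_{n\ge0}\E|H_n(\x)-H_n(\y)|\le\Phi(\x,\y)/\epsilon .
\end{equation}
The maps $G_n$ and $H_n$ have the same law, so \eqref{eq:sum} holds for $G_n$ as well.

Now $G_{n+1}(\x)=G_n(F_n(\x))$, where $F_n(\x)$ is independent of $G_n$ and has the law of $F(\x)$. Averaging \eqref{eq:sum} over $\y$ with this law, and then using \eqref{eq:quad}, gives
\[
\sum_{n\ge0}\E|G_{n+1}(\x)-G_n(\x)|\le\frac{\E\,\Phi(\x,F(\x))}{\epsilon}\le\frac{2\|\x\|^2+B+C}{\epsilon}<\infty .
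\]
Hence the series
\[
\mf{Q}(\infty):=\x+\sum_{n\ge0}\big(G_{n+1}(\x)-G_n(\x)\big)
\]
converges almost surely and in $L^1$, and $\E|\mf{Q}(\infty)|<\infty$. Its partial sum $G_n(\x)$ has the law of $\mf{Q}(n)$. Thus $\mf{Q}(n)$ converges in distribution to $\mf{Q}(\infty)$, and the means converge. \qed

\subsection{Proof of Theorem~\ref{thm:example}}
\label{proof:example}

\textit{The switch.} Let all $p_j$ and $q_i$ equal $1$. The switch has four identical blocks that use disjoint sets of links. Each block has five \emph{ring} types, indexed modulo $5$, and four \emph{guard} types, indexed $1,\dots,4$. Call two types of a block compatible if both are guards or they are consecutive ring types. For each incompatible pair in a block, create a link needed by exactly those two types. The maximal matchings of a block are then the five consecutive ring pairs and the set of all four guards. The Max-Weight maximization splits over the blocks.

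\textit{The arrivals.} In each slot, draw $k$ uniformly from $\{1,2,3,4\}$. One request arrives for each ring type of block $k$, and one for guard $k$ of every block. All rates equal $1/4$. They are met by giving weight $1/8$ to each ring pair and $1/4$ to the guards, with the same choice made in all four blocks. These weights sum to $7/8$, which leaves room for a small positive weight on every other matching. Hence $\bm{\lambda}\in\Lambda$.

\textit{The ties.} For $m\ge0$ define the ring state $\mf{v}(m)$ by $v_i(m)=\lfloor(m+i)/5\rfloor$, $0\le i\le4$. It holds $m$ requests, and an arrival to the ring turns it into $\mf{v}(m+5)$. For $m\ge2$, the consecutive positions $-m$ and $1-m$ modulo $5$ carry two largest entries of $\mf{v}(m)$, and serving them leaves $\mf{v}(m-2)$. In each block, break ties in favor of the guards first and, in ring state $\mf{v}(m)$ with $m\ge2$, in favor of this pair next. Use any fixed order for the remaining ties.

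\textit{The parity.} Start from $\mf{Q}(0)=\mf{0}$, so that nothing is served in slot $0$. In every later slot, each block has a guard request that has just arrived. A ring pair is therefore served only if its weight is at least $2$. By induction, each ring is always in some state $\mf{v}(m)$ and loses either zero or two requests per slot. Exactly five ring requests enter the switch in each slot. So the total number of ring requests in $\mf{Q}(n)$ has the parity of $n$, and $\mf{Q}(n)$ does not converge in distribution. \qed

\section{Conclusions}
\label{sec:concl}

We have proved the Max-Weight stability theorem of \cite{VT} for a fixed tie-breaking rule and i.i.d.\ arrival vectors that have finite second moments and vanish with positive probability. The estimate in Lemma~\ref{lem:mw} is used twice: it gives the quadratic drift, and it bounds the probability of a departure from below. Existence of the limit, convergence to it and finiteness of its mean then follow together from one convergent series. Theorem~\ref{thm:example} shows that the quadratic drift alone does not imply convergence.

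The constant $C$ is very large near the boundary of $\Lambda$, and we have not tried to obtain a sharp rate of convergence. Lemma~\ref{lem:mw} also relies on the link states being renewed in every slot, so switches that store Bell-pairs for longer need a different argument.

\end{document}
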